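# Characterizing the functions represented by polynomial-size linear followers and ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reaction of the follower in a bilevel problem is often a continuous piecewise affine map with exponentially many pieces. We ask when such a map is reproduced exactly, for all real values of the linking variables, by a linear follower of polynomial encoding length. For maps on convex domains, we prove that two conditions suffice: the graph is a union of polyhedra whose inequalities each have polynomial encoding length, and the map can be evaluated at rational points by Boolean circuits of polynomial size. If the pieces also have a common denominator of polynomial encoding length, the map is computed exactly by a ReLU network of polynomial encoding length. For maps defined on the whole space, the conditions are necessary in both cases. The constructions are deterministic and run in polynomial time. They rest on a continuous version of the Frank–Tardos decomposition, which takes the place of the binary expansion of integer linking variables. As a consequence, a rational convex-quadratic follower with linking variables in the right-hand side can be replaced by a linear follower of polynomial size. Moreover, the maximum weight of a matching is computed exactly by a ReLU network of polynomial size, and the matching polytope is a Minkowski difference of two polytopes of polynomial extension complexity.

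**Keywords** Bilevel optimization · Parametric optimization · ReLU networks · Extended formulations · Lattice basis reduction

**Mathematics Subject Classification** 90C31 · 90C05 · 90C20 · 90C60 · 68Q06

## 1 Introduction

In a bilevel problem, a leader optimizes while anticipating the optimal reaction of a follower. Any exact solution method has to describe this reaction in some form, and the size of the description matters. We consider problems

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad (x,y)\in\Omega,\quad y\in S(x),\tag{1}$$

where $x\in\mathbb R^n$ collects the linking variables and $S(x)$ is the reaction set of the follower. The guiding example is the convex-quadratic follower

$$S(x)=\arg\min_y\left\{\tfrac12y^\top Gy+d^\top y:\ Cx+Dy\ge b\right\}\tag{2}$$

with rational data and a symmetric positive semidefinite matrix $G$.

Kleinert, Grimm, and Schmidt [16] solve such problems for bounded integer linking variables. They write $x$ in binary, linearize the resulting products, and treat the quadratic strong-duality constraint by outer approximation. They name continuous linking variables and integer lower levels as directions for further work. They also point to the cost of the multi-parametric alternative [2, 4], in which the reaction is computed piece by piece. Indeed, one parameter can already produce exponentially many pieces [11].

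We study the underlying question of which reactions have a small exact linear description. A *linear follower* is a rational parametric linear program

$$\min_{y,z}\left\{c_y^\top y+c_z^\top z:\ C'x+D'y+E'z\ge b'\right\}.\tag{3}$$

Its reaction set is the projection of its optimal set onto the $y$-space. If (3) has polynomial encoding length and a single-valued reaction $f$, then $f$ has two properties:

(i) Its graph is a union of polyhedra, each defined by inequalities of polynomial encoding length. There may be exponentially many polyhedra and inequalities.

(ii) It can be evaluated efficiently at rational points.

Our main result is that these properties are also sufficient. For binary $x$, this amounts to the classical simulation of Boolean circuits by linear programs [5]. A real vector, however, has no finite binary expansion. Interpolation on a grid is not exact, because the boundaries of the pieces cut through the grid cells. An algorithm for $f$ cannot be simulated step by step either, because its branchings are discontinuous.

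Exact representations without polynomial size bounds are well known. Every continuous piecewise affine function arises from a parametric linear program [12] and from a ReLU network [1], but these constructions grow with the number of pieces. Basu, Ryan, and Sankaranarayanan [3] characterize the sets that linear bilevel problems of arbitrary size can represent. Polynomial size is known to be attainable if an error is accepted. In particular, Fearnley, Goldberg, Hollender, and Savani [8] approximate efficiently computable Lipschitz functions on bounded domains by piecewise linear circuits with exponentially small error.

Representations that are both exact and small have been found for individual problems. Hertrich and Sering [14] construct ReLU networks for maximum flows and minimum spanning trees and ask which other problems admit them. Hertrich and Loho [13] use the theorem of Rothvoss [22] to prove that monotone networks for maximum weight matching have exponential size. They introduce virtual extension complexity as a route to lower bounds for general networks and leave such bounds open. We are not aware of an earlier general theorem that gives exact representations of polynomial size.

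We contribute the following. In Sect. 2, we construct a ReLU network of polynomial size that writes any real vector $x$ as a nonnegative combination of integer vectors of polynomial encoding length. These vectors satisfy every homogeneous inequality with bounded integer coefficients that $x$ satisfies. Such decompositions are due to Frank and Tardos [10], and related point-location procedures appear in [9, 21]. Those procedures branch on the input. Ours uses only linear maps and maxima and is therefore continuous.

In Sect. 3, we use this expansion to show that (i) and (ii) yield a linear follower of polynomial size for every map with a convex domain. They yield a ReLU network of polynomial size if the pieces also have a common denominator of polynomial size. In Sect. 4, we apply the results to the follower (2) and to the optimal value of integer followers with linear objectives. The latter application shows that superpolynomial lower bounds of the kind sought in [13] do not hold for matchings, or for any other polynomially solvable linear 0/1 problem. We conclude in Sect. 5. All results concern the size of exact descriptions, and we make no claim about practical efficiency.

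## 2 An exact expansion of continuous linking variables

### 2.1 General notation

The *size* of a rational object is its binary encoding length. We write $\|\cdot\|$ for the maximum norm and $a_+=\max\{0,a\}$.

A *(ReLU) network* with input $x$ is a sequence of units

$$z_j=\big(a_j(x,z_1,\dots,z_{j-1})\big)_+,\qquad j=1,\dots,s,$$

followed by an output map in $(x,z)$. The functions $a_j$ and the output map are affine with rational coefficients, and the size of the network includes the sizes of these coefficients. The network is *homogeneous* if all these maps are linear. Homogeneous networks of polynomial size compute maxima, minima, absolute values, the sorted list of their inputs, and

$$\operatorname{clip}(a,b):=\max\{-b,\min\{a,b\}\}.$$

Let $X\subseteq\mathbb R^n$ be nonempty and convex, and let $L\ge n+m$. A map $f\colon X\to\mathbb R^m$ is *piecewise affine of complexity $L$* if its graph is a union of polyhedra that are defined by rational inequalities of size at most $L$ each. There are only finitely many such polyhedra. Their projections $P_i$ cover $X$, and on $P_i$ we have $f(x)=A_ix+c_i$. Thus, $X$ is closed and $f$ is continuous. Since $X$ is convex, $f$ is Lipschitz continuous. A positive integer $N$ is a *common denominator* of $f$ if the pieces can be chosen so that all $NA_i$ and $Nc_i$ are integral.

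A polyhedron in $\mathbb R^n$ defined by inequalities of size at most $\varphi\ge n$ is generated by points and rays of size at most $4n^2\varphi$, and conversely [23, Theorem 10.2]. Hence, projections and other linear images of polynomial size preserve the property of being defined by inequalities of polynomial size. We also use that a polynomial-time algorithm can be converted, in polynomial time, into a Boolean circuit for inputs of a given length.

Finally, fix a positive integer $\Delta$. We say that $v\in\mathbb R^n$ *conforms* to $x\in\mathbb R^n$, and write $v\sqsubseteq x$, if

$$a^\top x\ge0\ \Longrightarrow\ a^\top v\ge0\qquad\text{for all }a\in\mathbb Z^n\text{ with }\|a\|_1\le\Delta.$$

This relation is transitive, and $0\sqsubseteq x$ for all $x$.

### 2.2 Boolean circuits and grid expansions

A network cannot output a nonconstant integer vector $u$ as a function of $x\in\mathbb R^n$. It can, however, output a pair $(\lambda,\lambda u)$ in which $\lambda\ge0$ vanishes wherever $u$ changes. Such pairs are enough to carry out Boolean computations.

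**Lemma 1** *Let a Boolean circuit compute a map $\phi$ from vectors of $B$-bit integers to integer vectors. One can construct in polynomial time a homogeneous network that maps $(\alpha,\lambda,\lambda u)$ to $\alpha\phi(u)$ whenever $0\le\alpha\le\lambda$ and $u$ is a vector of $B$-bit integers.*

*Proof* After adding a fixed multiple of $\lambda$, each entry of $\lambda u$ has the form $z=\lambda j$ with an integer $0\le j<2^B$. The number

$$\min\left\{\lambda,\ \big(z-(2^{B-1}-1)\lambda\big)_+\right\}$$

equals $\lambda$ times the leading bit of $j$. We subtract $2^{B-1}$ times this number from $z$ and repeat. This gives $\lambda\beta$ for each input bit $\beta$, and hence $\alpha\beta=\min\{\alpha,\lambda\beta\}$.

On the values $\{0,\alpha\}$, conjunction, disjunction, and negation are given by $\min$, $\max$, and $z\mapsto\alpha-z$. We thus obtain $\alpha$ times each output bit. A linear map applied to these numbers and to $\alpha$ yields $\alpha\phi(u)$. □

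Next, we express a real vector by nearby grid points. The construction is a homogeneous form of interpolation on the triangulation $J_1$; see [25]. It uses iterated tent maps as in [24].

**Lemma 2** *Let $\delta=2^{1-B}$ with an integer $B\ge1$. One can construct, in time polynomial in $n$ and $B$, a homogeneous network that maps every $x\in\mathbb R^n$ to pairs $(\lambda_t,\lambda_tu_t)$, $t=0,\dots,n$, with*

$$x=\sum_t\lambda_tu_t,\qquad\lambda_t\ge0,\qquad\sum_t\lambda_t=\|x\|,\qquad u_t\in\delta\mathbb Z^n\cap[-1,1]^n.$$

*If $x\ne0$, then $\big\|u_t-x/\|x\|\big\|\le\delta$ for all $t$.*

*Proof* For $x=0$, all outputs vanish and we take $u_t=0$. Let $\rho=\|x\|>0$. The network computes

$$g^0=x,\qquad g_i^{j+1}=\rho-2|g_i^j|,\qquad j=0,\dots,B-1.$$

All these numbers lie in $[-\rho,\rho]$. It sorts the entries of $g^B$ as $h_1\ge\dots\ge h_n$ and sets

$$h_0=\rho,\qquad h_{n+1}=-\rho,\qquad\lambda_t=\tfrac12(h_t-h_{t+1}).$$

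Then $\lambda_t\ge0$ and $\sum_t\lambda_t=\rho$. Fix an order among equal entries of $g^B$. Let $u_t^B\in\{-1,1\}^n$ equal $1$ exactly at the positions of the $t$ largest entries. A telescoping sum gives $g^B=\sum_t\lambda_tu_t^B$. The network computes

$$\lambda_tu_{t,i}^B=\operatorname{clip}\left(g_i^B-\tfrac12(h_t+h_{t+1}),\ \lambda_t\right).$$

For the analysis, choose signs $\sigma_i^j\in\{-1,1\}$ with $\sigma_i^jg_i^j=|g_i^j|$. We have $g_i^j=\sigma_i^j(\rho-g_i^{j+1})/2$, and we define

$$u_{t,i}^j=\tfrac12\sigma_i^j\big(1-u_{t,i}^{j+1}\big)\in[-1,1],\qquad j=B-1,\dots,0.$$

Backward induction gives $g^j=\sum_t\lambda_tu_t^j$. For $j<B$, all nonzero terms in the $i$th coordinate of this sum have the sign $\sigma_i^j$. Therefore $|g_i^j|\ge\lambda_t|u_{t,i}^j|$, and the network can compute

$$\lambda_tu_{t,i}^j=\operatorname{clip}\left(g_i^j,\ \tfrac12\big(\lambda_t-\lambda_tu_{t,i}^{j+1}\big)\right).$$

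Set $u_t=u_t^0$. Since $u_t^{B-1}$ is integral, $u_t\in\delta\mathbb Z^n$. The distance between $u_t^j$ and $g^j/\rho$ is at most $2$ for $j=B$ and is halved in each backward step. This proves the last claim. □

### 2.3 Rounding onto rational subspaces

The grid points of Lemma 2 can fail to conform to $x$ if $x$ is close to a hyperplane with a short integer normal. We will move them onto such hyperplanes. Orthogonal projections are unsuitable, because their denominators depend on the subspace. We use integral projections instead.

**Lemma 3** *Given positive integers $n$ and $\ell$, one can compute in time polynomial in $n$ and $\log\ell$ an integer $\Gamma\ge1$ with the following property. Let $a_1,\dots,a_k\in\mathbb Z^n$ be linearly independent with $\|a_i\|_1\le\ell$, and let $W$ be their span. Then one can compute in polynomial time an integer matrix $\Pi_W$ that depends only on $W$, is a projection onto $W^\perp$, and satisfies*

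$$\|z-\Pi_Wz\|\le\Gamma\max_i|a_i^\top z|\qquad\text{for all }z\in\mathbb R^n.\tag{4}$$

*Proof* Let $A$ have the rows $a_i^\top$. Compute its reduced row echelon form and multiply it by the least common denominator. The resulting integer matrix $E$ depends only on $W$. A fixed deterministic polynomial-time algorithm for the Hermite normal form [15] gives a unimodular matrix $U$ with $EU=(H\ \ 0)$ and $H$ nonsingular. The last $n-k$ columns of $U$ span $W^\perp$, so

$$\Pi_W=U\operatorname{diag}(0_k,I_{n-k})U^{-1}$$

is an integral projection onto $W^\perp$. The running time of the algorithm provides a bound $p$ on its entries, with $\log p$ a fixed polynomial in $n$ and $\log\ell$.

By Cramer's rule for a nonsingular $k\times k$ submatrix of $A$, there is a vector $z'$ with $Az'=Az$ and $\|z'\|\le n\ell^n\|Az\|$. Since $z-z'\in W^\perp$, we have $z-\Pi_Wz=z'-\Pi_Wz'$. Hence $\Gamma=n\ell^n(1+np)$ is sufficient. □

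We now fix the parameters of the construction. Let

$$\ell_k=2^{nk}\Delta,\qquad k=0,\dots,n.$$

Let $\Gamma$ be the number from Lemma 3 for $\ell=\ell_n$, and let $K$ be the smallest power of two with $K\ge2^{n+2}\Gamma\ell_n$. We set

$$\varepsilon_k=K^{-2(n-k)},\qquad\eta_k=\varepsilon_k/K,\qquad\delta=\varepsilon_0/K.\tag{5}$$

All these numbers have size polynomial in $n$ and $\log\Delta$. Note that $\varepsilon_{k-1}=\eta_k/K$ and $\ell_n\delta\le\varepsilon_0/8$. For $x\ne0$, define the space of approximate integer relations

$$W_k(x)=\operatorname{span}\left\{a\in\mathbb Z^n:\ \|a\|_1\le\ell_k,\ |a^\top x|\le\varepsilon_k\|x\|\right\}.$$

To detect such relations, we use lattice basis reduction [18, Propositions 1.12 and 1.26]. Given a rational positive definite quadratic form $q$, it computes in polynomial time a basis $b_1,\dots,b_n$ of $\mathbb Z^n$ such that

$$q(b_j)\le2^{n-1}\max_{i\le k}q(a_i),\qquad j=1,\dots,k,\tag{6}$$

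for every $k$ and all linearly independent $a_1,\dots,a_k\in\mathbb Z^n$.

For $k\in\{1,\dots,n\}$ and a grid point $u\in\delta\mathbb Z^n\cap[-1,1]^n$, we apply this algorithm to

$$q(a)=\frac{\|a\|_2^2}{\ell_{k-1}^2}+\frac{(a^\top u)^2}{\eta_k^2}.$$

We say that $u$ is *accepted in stage $k$* if

$$\|b_j\|_1\le\ell_k\quad\text{and}\quad|b_j^\top u|\le2^n\eta_k,\qquad j=1,\dots,k.\tag{7}$$

In this case, we set $\phi_k(u)=\Pi_Wu$ with $W=\operatorname{span}\{b_1,\dots,b_k\}$. Otherwise, we set $\phi_k(u)=0$. The map $\phi_k$ is computable in polynomial time and has values in $\delta\mathbb Z^n$.

**Lemma 4** *If there are linearly independent $a_1,\dots,a_k\in\mathbb Z^n$ with $\|a_i\|_1\le\ell_{k-1}$ and $|a_i^\top u|\le\eta_k$, then $u$ is accepted in stage $k$.*

*Proof* We have $q(a_i)\le2$, so (6) gives $q(b_j)\le2^n$ for $j\le k$. Hence $\|b_j\|_1\le\sqrt n\,2^{n/2}\ell_{k-1}\le\ell_k$ and $|b_j^\top u|\le2^{n/2}\eta_k$. □

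### 2.4 The expansion algorithm

The procedure is stated in Algorithm 1. Suppose that $x$ is very close to a rational subspace. We then subtract vectors that lie in this subspace. This leaves the distance to the subspace unchanged and shortens $x$, so the angle between $x$ and the subspace grows. We stop subtracting once the angle is large enough for the grid to resolve it. Each stage lowers the bound on the number of independent approximate relations by one.

---

**Algorithm 1** Exact expansion of a real vector $x$.

1. **for** $k=n,n-1,\dots,1$ **do**
2. &emsp;Write $x=\sum_t\lambda_tu_t$ as in Lemma 2 and let $v_t=\phi_k(u_t)$.
3. &emsp;Set $r=x-\sum_t\lambda_tv_t$ and $\alpha_t=\big(\lambda_t-\|r\|/\eta_k\big)_+$.
4. &emsp;Output the pairs $(\delta\alpha_t,\ \alpha_tv_t)$ for $t=0,\dots,n$.
5. &emsp;Replace $x$ by $x'=x-\sum_t\alpha_tv_t$.
6. **end for**
7. Write $x=\sum_t\lambda_tu_t$ as in Lemma 2 and output the pairs $(\delta\lambda_t,\ \lambda_tu_t)$.

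---

The next lemma is the core of the paper.

**Lemma 5** *Suppose that stage $k$ starts with $x\ne0$ and $\dim W_k(x)\le k$. Then:*

(a) *$v_t\sqsubseteq x$ and $\|v_t\|\le2$ for all $t$;*

(b) *$x'\sqsubseteq x$;*

(c) *$x'=0$ or $\dim W_{k-1}(x')\le k-1$.*

*Proof* Let $\bar x=x/\|x\|$ and $W=W_k(x)$. Call a vector $w$ *near* if

$$\|w-\bar x\|\le\frac{\varepsilon_k}{2\ell_n}.$$

A near vector has norm at most $2$. Every $a\in\mathbb Z^n\setminus W$ with $\|a\|_1\le\ell_k$ satisfies $|a^\top\bar x|>\varepsilon_k$. For such a vector $a$ and every near vector $w$, it follows that

$$\operatorname{sign}(a^\top w)=\operatorname{sign}(a^\top x),\qquad|a^\top w|>\varepsilon_k/2\ge\varepsilon_{k-1}\|w\|.\tag{8}$$

We first prove (a). Let $T$ be the set of indices $t$ for which $u_t$ is accepted. For $t\notin T$, we have $v_t=0$ and there is nothing to show. For $t\in T$, the vectors $b_1,\dots,b_k$ in (7) satisfy

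$$|b_j^\top\bar x|\le2^n\eta_k+\ell_n\delta\le\varepsilon_k.$$

They therefore lie in $W$. Since $\dim W\le k$, they span $W$. Thus, all accepted grid points use the same projection, and $v_t=\Pi_Wu_t\in W^\perp$. By (4),

$$\|v_t-\bar x\|\le\delta+2^n\Gamma\eta_k,\qquad t\in T.\tag{9}$$

The choice of the parameters gives

$$\delta+2^n\Gamma\eta_k+\eta_k\le2^{n+1}\Gamma\eta_k\le\frac{\varepsilon_k}{2\ell_n}.\tag{10}$$

Hence $v_t$ is near. Let $a\in\mathbb Z^n$ with $\|a\|_1\le\Delta$. If $a\in W$, then $a^\top v_t=0$. Otherwise, (8) applies. This proves (a).

For (b), note that all $v_t$ lie in $W^\perp$, so

$$a^\top x'=a^\top x\qquad\text{for all }a\in W.\tag{11}$$

Moreover,

$$x'=r+\sum_{t\in T}\omega_tv_t,\qquad\omega_t=\min\{\lambda_t,\ \|r\|/\eta_k\}.\tag{12}$$

We claim that $x'$ is zero or a positive multiple of a near vector. If $r=0$, then $x'=0$. If $\alpha_t=0$ for all $t\in T$, then $x'=x$. In the remaining case, $\omega:=\sum_{t\in T}\omega_t\ge\|r\|/\eta_k>0$. Then $x'/\omega$ is a convex combination of the $v_t$, $t\in T$, plus a vector of norm at most $\eta_k$. It is near by (9) and (10). This proves the claim, and (b) follows from (8) and (11).

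To prove (c), suppose that $x'\ne0$ and that there are linearly independent $a_1,\dots,a_k\in\mathbb Z^n$ with

$$\|a_i\|_1\le\ell_{k-1},\qquad|a_i^\top x'|\le\varepsilon_{k-1}\|x'\|.$$

By the claim and (8), these vectors lie in $W$. Hence they span $W$, and $a_i^\top x=a_i^\top x'$ by (11). We also have $\|x'\|\le\|x\|+2\sum_t\lambda_t=3\|x\|$. For every $t$, this gives

$$|a_i^\top u_t|\le3\varepsilon_{k-1}+\ell_n\delta\le4\varepsilon_{k-1}\le\eta_k.$$

By Lemma 4, all $u_t$ are accepted. Therefore $r=x-\Pi_Wx$, and (4) yields

$$\|r\|\le\Gamma\max_i|a_i^\top x|\le\Gamma\varepsilon_{k-1}\|x'\|.$$

Together with (12), we obtain

$$\|x'\|\le\|r\|+\frac{2(n+1)\|r\|}{\eta_k}\le\frac{(2n+3)\Gamma}{K}\,\|x'\|<\|x'\|,$$

which is a contradiction. □

**Theorem 1** *Given $n$ and $\Delta$, one can construct in time polynomial in $n$ and $\log\Delta$ a homogeneous network that maps every $x\in\mathbb R^n$ to pairs $(\gamma_j,\gamma_jw_j)$, $j=1,\dots,(n+1)^2$, such that*

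$$x=\sum_j\gamma_jw_j,\qquad\gamma_j\ge0,\qquad w_j\in\mathbb Z^n,\qquad w_j\sqsubseteq x.$$

*The size of each $w_j$ is bounded by a polynomial in $n$ and $\log\Delta$ that does not depend on $x$.*

*Proof* Algorithm 1 uses the vectors $u_t$ and $v_t$ only through the products $\lambda_tu_t$, $\lambda_tv_t$, and $\alpha_tv_t$. Lemma 2 provides the first product. Since $0\le\alpha_t\le\lambda_t$, Lemma 1 provides the other two when it is applied to the integer map $u/\delta\mapsto\phi_k(u)/\delta$. All remaining operations are linear maps and maxima. The algorithm is thus a homogeneous network that can be constructed in polynomial time.

If the current vector is zero, all later outputs are zero. Otherwise, $\dim W_n(x)\le n$ holds at the start, and Lemma 5 applies inductively. By transitivity, all current vectors and all $v_t$ conform to the input.

In Step 7, the current vector $x$ is zero or satisfies $W_0(x)=\{0\}$. In the latter case, every nonzero $a\in\mathbb Z^n$ with $\|a\|_1\le\Delta$ has $|a^\top x|/\|x\|>\varepsilon_0\ge\Delta\delta$. Hence the grid points $u_t$ of this step conform to $x$ as well.

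The vectors $w_j$ are the $v_t/\delta$ of the $n$ stages and the $u_t/\delta$ of Step 7. They are integral and have norm at most $2/\delta$. By construction, the products $\gamma_jw_j$ sum to the input. □

## 3 Two exact representations

Throughout this section, $f\colon X\to\mathbb R^m$ is piecewise affine of complexity $L$, and $x^0\in X$ is a given rational point of size at most $L$. Such a point exists after a polynomial increase of $L$. For $X=\mathbb R^n$, we take $x^0=0$.

### 3.1 Reduction to rational points

By Sect. 2.1, we can compute from $L$ an integer $\Delta$ of polynomial size such that every $P_i$ is defined by inequalities $a^\top(x,1)\ge0$ with $a\in\mathbb Z^{n+1}$ and $\|a\|_1\le\Delta$. We use this $\Delta$ for the relation $\sqsubseteq$ on $\mathbb R^{n+1}$. With $s_0=\Delta\lceil\|(x^0,1)\|\rceil$, define

$$\hat f(v,\tau)=\begin{cases}\tau f(v/\tau),&\tau>0,\\ f\big(x^0+(s_0+1)v\big)-f\big(x^0+s_0v\big),&\tau=0,\end{cases}\tag{13}$$

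whenever the arguments of $f$ lie in $X$.

**Lemma 6** *Let $x\in P_i$, and let $(v,\tau)\in\mathbb Z^{n+1}$ conform to $(x,1)$. Then $\hat f(v,\tau)$ is defined and equals $A_iv+\tau c_i$.*

*Proof* Conformity gives $\tau\ge0$. If $\tau>0$, it also gives $v/\tau\in P_i$, and the claim follows.

If $\tau=0$, then $v$ is a recession direction of $P_i$. Since $X$ is closed and convex, $x^0+sv\in X$ for all $s\ge0$. For every integer vector $a$ with $\|a\|_1\le\Delta$, the number $a^\top(v,0)$ is an integer and $|a^\top(x^0,1)|\le s_0$. Hence the sign of $a^\top(x^0+sv,1)$ is constant for $s>s_0$. The points $x^0+sv$ with $s\ge s_0$ thus lie in a single piece, and $\hat f(v,0)$ is the slope of $f$ along this ray. Since $f$ is Lipschitz continuous, $f(x^0+sv)-f(x+sv)$ is bounded for $s\ge0$. The slope therefore equals $A_iv$. □

Apply Theorem 1 in dimension $n+1$ to obtain $(x,1)=\sum_j\gamma_jw_j$. Lemma 6 then gives

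$$f(x)=\sum_{j=1}^{(n+2)^2}\gamma_j\,\hat f(w_j)\qquad\text{for all }x\in X.\tag{14}$$

By (13), the right-hand side involves $f$ only at rational points of size at most $p(L)$, where $p$ is a universal polynomial. We call a Boolean circuit an *evaluator* for $f$ if it computes $f(x)$ for all rational $x\in X$ of size at most $p(L)$. From an evaluator, we obtain in polynomial time a circuit that computes all values $\hat f(w_j)$ that can occur in (14).

### 3.2 Representation by a ReLU network

**Theorem 2** *Let $f\colon X\to\mathbb R^m$ be piecewise affine of complexity $L$ on a convex set $X$. Given $L$, the point $x^0$, an evaluator, and a common denominator $N$, one can construct a network that computes $f(x)$ for every real $x\in X$. The running time and the size of the network are polynomial in $L$, $\log N$, and the size of the evaluator.*

*Proof* By Lemma 6, the vectors $N\hat f(w_j)$ are integral. Lemma 1 with $\alpha=\lambda=\gamma_j$ turns the pairs $(\gamma_j,\gamma_jw_j)$ into $\gamma_jN\hat f(w_j)$. We add these vectors and divide by $N$. By (14), the result is $f(x)$. □

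### 3.3 Representation by a linear follower

Without a small common denominator, we must divide by integers that depend on $x$. A linear program can do this. For $\pi\in\mathbb R$ and $\beta\in\mathbb R^B$, let

$$\psi(\pi,\beta)=\min\Big\{\theta\in\mathbb R:\ \theta+\sum_{i=0}^{B-1}2^i\min\{\theta,\beta_i\}\ge\pi\Big\}.\tag{15}$$

The left-hand side of the constraint increases in $\theta$ with slope at least $1$. Hence $\psi$ is finite everywhere and $2^B$-Lipschitz with respect to the $1$-norm. The inequality $\theta\ge\psi(\pi,\beta)$ holds if and only if there is a vector $\xi$ with

$$\xi_i\le\theta,\qquad\xi_i\le\beta_i,\qquad\theta+\sum_i2^i\xi_i\ge\pi.\tag{16}$$

These constraints are one half of the usual linearization of binary-continuous products; compare [16, Sect. 2.3].

Let $\gamma\ge0$, let $0\le e\le2^B$, and let $q=1+\sum_i2^iq_i$ with bits $q_i$. Then

$$\psi\big(\gamma e,\ (2^B\gamma q_i)_i\big)=\gamma e/q.\tag{17}$$

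Indeed, $\theta=\gamma e/q$ lies in $[0,2^B\gamma]$. For this value, the $i$th minimum in (15) equals $q_i\theta$, so the constraint holds with equality.

It remains to evaluate a sequence of such gates by a single linear program. We use geometrically decreasing costs, as Mehta [20] does for circuits of maximum gates.

**Lemma 7** *Let $\chi_j(x,z_1,\dots,z_{j-1})$, $j=1,\dots,s$, be real-valued functions that are $\Lambda$-Lipschitz in $z$ with respect to the $1$-norm, and let $\Theta=2(1+\Lambda)$. For every $x$, the unique solution of*

$$\min_z\ \sum_{j=1}^s\Theta^{s-j}z_j\quad\text{s.t.}\quad z_j\ge\chi_j(x,z_1,\dots,z_{j-1}),\quad j=1,\dots,s,\tag{18}$$

*is the point at which all constraints hold with equality.*

*Proof* Consider any other feasible point. Let $j$ be the last index with a positive slack $\sigma$. Decrease $z_j$ by $\sigma$, and recompute the later variables so that their constraints remain tight. By induction, $z_i$ changes by at most $(1+\Lambda)^{i-j}\sigma$ for $i>j$. The objective thus decreases by at least

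$$\Theta^{s-j}\sigma\Big(1-\sum_{i=j+1}^s2^{-(i-j)}\Big)>0.$$

After at most $s$ such steps, we reach the point at which all constraints are tight. □

**Theorem 3** *Let $f\colon X\to\mathbb R^m$ be piecewise affine of complexity $L$ on a convex set $X$. Given $L$, the point $x^0$, and an evaluator, one can construct a linear follower (3) whose reaction set is $\{f(x)\}$ for every real $x\in X$. The running time and the size of the follower are polynomial in $L$ and the size of the evaluator.*

*Proof* Write each coordinate of $\hat f(w_j)$ as $(e^+-e^-)/q$ with integers $0\le e^\pm\le2^B$ and $1\le q\le2^B$, where $B$ is polynomially bounded. A circuit of polynomial size computes $e^\pm$ and the bits $q_i$ of $q-1$ from $w_j$. By Theorem 1 and Lemma 1, a network computes $\gamma_je^\pm$ and $2^B\gamma_jq_i$ from $x$. By (17), two gates $\psi$ then give $\gamma_je^+/q$ and $\gamma_je^-/q$. By (14), $f(x)$ is a linear function of these gate values.

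We have obtained a sequence of polynomially many gates $\chi_j$. Each is a rational affine map followed by $(\cdot)_+$ or by $\psi$. A common Lipschitz constant $\Lambda$ of polynomial size can be read off from the coefficients. Every constraint of (18) is equivalent to two linear inequalities or to a system (16). We add the variables $y$ together with the linear equations that define the output. The result is a linear follower, and Lemma 7 shows that its reaction set is $\{f(x)\}$. □

### 3.4 The characterization

We now show that the assumptions of the last two theorems are necessary.

**Theorem 4** *Let $f_\nu\colon\mathbb R^{n_\nu}\to\mathbb R^{m_\nu}$, $\nu\in\mathbb N$, be a sequence of maps. Consider the following conditions.*

(i) *$f_\nu$ is piecewise affine of complexity polynomial in $\nu$.*

(ii) *For every $l$, a Boolean circuit of size polynomial in $\nu$ and $l$ computes $f_\nu$ at all rational points of size at most $l$.*

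(iii) *The pieces in* (i) *have a common denominator of size polynomial in $\nu$.*

*The maps $f_\nu$ are the reactions of linear followers of size polynomial in $\nu$ if and only if* (i) *and* (ii) *hold. They are computed by networks of size polynomial in $\nu$ if and only if* (i)–(iii) *hold.*

*Proof* Sufficiency follows from Theorems 2 and 3.

For a linear follower, fix a complementarity pattern in its primal-dual optimality conditions. This gives a polyhedron of polynomial size, and the graph of the reaction is the union of the projections of these polyhedra. This proves (i). Condition (ii) follows from the polynomial solvability of linear programs.

For a network, fixing which units are active gives (i) in the same way. Let $N$ be the product of the denominators of all its coefficients. Induction over the units shows that, for each activation pattern, all units and outputs are affine functions of $x$ with coefficients in $N^{-1}\mathbb Z$. This proves (iii). All intermediate values at a rational input have polynomial size, so direct evaluation gives (ii). □

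## 4 Consequences for quadratic and integer followers

### 4.1 Convex-quadratic lower levels

The following result needs neither integrality nor boundedness of the linking variables, and the lower-level solution need not be unique.

**Corollary 1** *Given a follower (2) with rational data and positive semidefinite $G$, one can construct in polynomial time a linear follower whose reaction set equals $S(x)$ for every $x\in\mathbb R^n$.*

*Proof* Let $X$ be the polyhedron of all $x$ for which (2) is feasible. Suppose that $X$ is empty or that the system $Gy+d=D^\top\mu$, $\mu\ge0$, has no solution. Then $S(x)=\emptyset$ for all $x$, and we return an infeasible linear program. Otherwise, weak duality bounds the objective of (2) from below. A feasible convex quadratic program that is bounded from below attains its minimum, so $S(x)\ne\emptyset$ exactly for $x\in X$. We find $x^0\in X$ by linear programming.

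For $y^*\in S(x)$, the optimal set is

$$S(x)=\{y:\ Cx+Dy\ge b,\ Gy=Gy^*,\ d^\top y=d^\top y^*\};\tag{19}$$

see [19]. Hence $f(x)=(Gy^*,d^\top y^*)$ is well defined on $X$. Its graph is a linear image of the set of KKT points, which is a union of polyhedra of polynomial size. Thus, $f$ is piecewise affine of polynomial complexity. It has an evaluator of polynomial size because convex quadratic programs can be solved exactly in polynomial time [17].

Apply Theorem 3 to $f$, and denote the output variables of the resulting follower by $o$. Add new variables $y$ with zero cost and the constraints

$$Cx+Dy\ge b,\qquad(Gy,d^\top y)=o.$$

For $x\notin X$, the new program is infeasible. For $x\in X$, every optimal solution of the old program has $o=f(x)$ and extends to the new program. By (19), the reaction set is $S(x)$. □

Since the entire reaction set is preserved, the replacement is valid for every $F$ and $\Omega$ in (1), and also for the pessimistic version of the problem. The analogous statement for networks is false, even for strictly convex separable followers.

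**Proposition 1** *For $x\in\mathbb R^n$, consider the follower*

$$\min_y\ \tfrac12y_0^2+\tfrac12\sum_{j=1}^n2^{j-1}y_j^2\quad\text{s.t.}\quad y_0+\sum_{j=1}^n2^{j-1}y_j\ge1,\quad y_j\le x_j,\ j=1,\dots,n.$$

*Every network with rational coefficients that computes the optimal $y_0$ as a function of $x$ has encoding length at least $2^n-1$.*

*Proof* Let $x\in\{0,1\}^n$ and $q=1+\sum_j2^{j-1}x_j$. The point $y_0=1/q$, $y_j=x_j/q$ satisfies the KKT conditions with the multipliers $1/q$ and $2^{j-1}(1-x_j)/q$. The network therefore takes all values $1/q$, $q=1,\dots,2^n$, at integer inputs. The product of the denominators of its coefficients must be divisible by $\operatorname{lcm}(1,\dots,2^n)$. The claim follows from $\operatorname{lcm}(1,\dots,m)\ge2^{m-1}$; see [7]. □

### 4.2 Integer lower levels with continuous prices

We finally consider a follower who chooses a point of a finite nonempty set $Y\subseteq\mathbb Z^n$, while the leader sets the objective. The optimal value

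$$h_P(x)=\max_{y\in Y}x^\top y$$

is the support function of the polytope $P=\operatorname{conv}Y$.

**Corollary 2** *Let $\|y\|\le2^L$ for all $y\in Y$. Suppose that we are given a Boolean circuit that computes $h_P$ at all integer points of size at most $p'(n,L)$, where $p'$ is a suitable universal polynomial. Then one can construct, in time polynomial in $n$, $L$, and the size of the circuit,*

(a) *a homogeneous network that computes $h_P$ on $\mathbb R^n$;*

(b) *linear extended formulations of two polytopes $Q$ and $R$ with $P+Q=R$.*

The implication from (a) to (b) is due to Hertrich and Loho [13]. We include its short proof.

*Proof* Apply Theorem 1 with $\Delta=n2^{L+1}$. If $y\in Y$ is optimal for $x$, then $(y-y')^\top x\ge0$ for all $y'\in Y$. By conformity, $y$ is also optimal for every $w_j$. Hence $h_P(x)=\sum_j\gamma_jh_P(w_j)$. The numbers $h_P(w_j)$ are integers, so Lemma 1 gives (a).

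For (b), we write each of the $s$ units as $z_j=g_j-\tilde g_j$. If $z_j=(c^\top x+\sum_{i<j}\kappa_iz_i)_+$, we set

$$\tilde g_j=\sum_{i<j}\big((\kappa_i)_+\tilde g_i+(-\kappa_i)_+g_i\big),\qquad g_j=\max\Big\{\tilde g_j,\ c^\top x+\sum_{i<j}\big((\kappa_i)_+g_i+(-\kappa_i)_+\tilde g_i\big)\Big\}.$$

Splitting the output map in the same way gives $h_P=g-\tilde g$. Both $g$ and $\tilde g$ are built from linear functions by maxima and nonnegative combinations. They are thus the support functions of polytopes $R$ and $Q$, respectively, and $P+Q=R$.

Treat the $g_j$ as variables $\zeta_j$, substitute the linear expressions $\tilde g_j$, and replace each maximum by two lower bounds on $\zeta_j$. By monotonicity, the epigraph of $g$ is the projection of a cone

$$\{(x,\tau,\zeta):\ Ax+a\tau+E\zeta\ge0\}$$

with $2s+1$ inequalities. A point $y$ lies in $R$ if and only if $\tau\ge y^\top x$ holds on this cone. Farkas' lemma gives

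$$R=\{-A^\top\mu:\ \mu\ge0,\ a^\top\mu=1,\ E^\top\mu=0\}.$$

The same argument applies to $Q$. □

Corollary 2 covers every family of 0/1 polytopes over which linear functions can be optimized in polynomial time. With the matching algorithm of Edmonds [6], we obtain the following.

**Corollary 3** *For every graph, a network of polynomial size computes the maximum weight of a matching exactly for all real edge weights. The matching polytope $P$ satisfies $P+Q=R$ for two polytopes $Q$ and $R$ with extended formulations of polynomial size.*

In contrast, every extended formulation of the matching polytope of the complete graph on $k$ vertices has $2^{\Omega(k)}$ inequalities [22]. Virtual extension complexity in the sense of [13] can therefore be polynomial when extension complexity is exponential.

**Remark 1** Consider the traveling salesperson polytopes. By Corollary 2 and Theorem 4, their support functions have networks of polynomial encoding length if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$. In particular, a superpolynomial lower bound on the number of ReLU units for this problem, or on its virtual extension complexity, would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

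## 5 Conclusion

We characterized the maps on $\mathbb R^n$ that are reactions of linear followers of polynomial size. They are the piecewise affine maps of polynomial complexity that Boolean circuits of polynomial size can evaluate. For ReLU networks with rational coefficients, a common denominator of polynomial size is the only further condition. Both results follow from an exact and continuous expansion of real vectors into conforming integer vectors.

The scope has two inherent limits. Discontinuous reactions, which occur for general mixed-integer lower levels, cannot be reproduced by a linear follower. Arbitrary set-valued reactions cannot be reproduced in polynomial size either, as the constant reaction equal to the matching polytope shows.

Some questions remain open. Our networks contain circuits for basis reduction, so the polynomial size bounds have large degree. Direct constructions for convex-quadratic followers or for matchings could be much smaller. Moreover, Proposition 1 bounds the encoding length only. We do not know whether the reaction considered there can be computed by polynomially many ReLU units with unrestricted real coefficients.
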